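\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Id}{\operatorname{Id}}

\title{Exponent Sets in Optimal Transport:\\
When Two $p$-Wasserstein Maps Coincide}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport with cost $|x-y|^p$ produces one map for each exponent $p>1$.
We ask when two of these maps can coincide, and show that one coincidence forces
others. If an absolutely continuous source has convex support, a map that is
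optimal for two distinct exponents is the Brenier map. If the source has full
support, the map is optimal for every exponent in $(1,2]$. If the target is also
absolutely continuous with full support, or if the displacement interpolation has
full support at one interior time, the map is optimal for all exponents. Between
two positive densities, the $p$-optimal maps are therefore either pairwise
distinct or all equal. No regularity of the densities or maps is assumed. In every
dimension $d\geq2$ the conclusions are sharp: for any finite set of at least two
exponents, we construct maps that are optimal for that set, for the exponents
forced by the support, and for no others. We also classify the real-analytic maps
that are optimal for all exponents.
\end{abstract}

\section{Introduction}

Optimal transport (OT) selects a map between two distributions by minimizing an
average cost. For an absolutely continuous source and the cost $|x-y|^p$ with
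$p>1$, the minimizer $T_p$ is unique \citep{gangbo1996}, and $T_2$ is the gradient
of a convex function \citep{brenier1991}. On the real line all the $T_p$ equal the
monotone rearrangement. In higher dimensions they can differ, so the exponent is a
modeling choice.

Potential Matching Optimal Transport (PMOT), due to \citet{zhang2026}, makes this
choice available in a continuous normalizing flow. Its authors prove that a
regular zero-loss flow recovers $T_p$ when the intermediate distributions have
full support. They then check that the exponent matters by a \emph{$p$-swap} test,
in which a model trained with one exponent is compared with reference maps for
other exponents. Without sampling, regularization or training error, the test
measures the distance between $T_p$ and $T_r$. This leads to the question that we
study: \emph{when does the $p$-swap test have a tie, and what does one tie imply
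about the remaining exponents?}

We answer it through the \emph{exponent set} of a transport plan, the set of all
$p>1$ for which the plan is optimal. Suppose that this set contains a finite set
$F$ with at least two elements. Table~\ref{tab:forced} lists exactly which
exponents it must then contain. For example, with a Gaussian source, $T_3=T_4$
implies that this map is also $T_2$ and $T_{3/2}$, although it need not be
$T_{7/2}$. If the target has a positive density too, the same equality implies that
all the maps agree.

\begin{table}[h]
\centering
\caption{Exponents forced by optimality for a finite set $F\subset(1,\infty)$ with
$|F|\geq2$, for an absolutely continuous source in dimension $d\geq2$. Each set on
the right is the exponent set of some plan satisfying the assumption on the left.}
\label{tab:forced}
\vspace{0.5em}
\begin{tabular}{ll}
\toprule
Assumption & Forced exponents\\
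\midrule
The source has connected support & $F$\\
The source has convex support & $F\cup\{2\}$\\
The source has full support & $F\cup(1,2]$\\
One intermediate distribution has full support & $(1,\infty)$\\
Both marginals are absolutely continuous with full support & $(1,\infty)$\\
\bottomrule
\end{tabular}
\end{table}

The starting point is that, for a displacement $u=T-\Id$ with two exponents, both
$|u|^{p-2}u$ and $|u|^{r-2}u$ are gradients. We deduce that $k(|u|)u/|u|$ is a
gradient for every continuous $k$ with $k(0)=0$, even when $T$ is discontinuous.
This gives a candidate Kantorovich potential for every exponent. Whether the
candidate satisfies the dual constraint is a global question, and its answer
depends on the support.

The paper makes three contributions:
\begin{itemize}
\item We prove the inclusions in Table~\ref{tab:forced} without regularity
assumptions. In particular, $p\mapsto T_p$ is injective or constant between
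positive densities.
\item We construct plans with exactly the listed exponent sets, using a Gaussian
source in the third row. Exponent sets can thus have any finite number of isolated
points.
\item We give a pointwise test for a smooth Brenier map to have a second exponent,
and show that the real-analytic maps passing it are one-directional or
cylindrically radial.
\end{itemize}

\section{Preliminaries}

\subsection{Power Costs and Cyclical Monotonicity}

Write $|\cdot|$ for the Euclidean norm. For $p>1$, set
\[
L_p(w)=\frac{|w|^p}{p},\qquad m_p(w)=\nabla L_p(w)=|w|^{p-2}w,\qquad m_p(0)=0.
\]
Let $h:\R^d\to\R$ be continuous. A set $\Gamma\subset\R^d\times\R^d$ is
\emph{$h$-cyclically monotone} if
\[
\sum_i h(y_i-x_i)\leq\sum_i h(y_{\sigma(i)}-x_i)
\]
for all finite families $(x_i,y_i)\in\Gamma$ and all permutations $\sigma$. This
property passes to the closure of $\Gamma$. By the Rockafellar--R\"uschendorf
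theorem, it holds if and only if there is a function
$\phi:\R^d\to(-\infty,\infty]$, finite on the first projection of $\Gamma$, with
\begin{equation}\label{eq:potential}
\phi(z)+h(y-z)\geq\phi(x)+h(y-x)
\qquad\text{for all }(x,y)\in\Gamma,\ z\in\R^d.
\end{equation}
We call $\phi$ an \emph{$h$-potential}. To prove cyclical monotonicity, it is
enough to check \eqref{eq:potential} for $z$ in the first projection of $\Gamma$.

If $\mu_0$ and $\mu_1$ have finite $p$-th moments, a coupling
$\pi\in\Pi(\mu_0,\mu_1)$ minimizes $\int|x-y|^p\dd\pi$ if and only if $\supp\pi$ is
$L_p$-cyclically monotone. If $\mu_0$ is also absolutely continuous, the minimizer
is unique and equals $(\Id,T_p)_\#\mu_0$ for a map $T_p$. See \citet{gangbo1996}
and \citet[Chapter~1]{santambrogio2015} for these facts.

\subsection{Interpolation and Zero-Loss Flows}

The displacement interpolation of a plan $\pi$ is
\[
\rho_t=\bigl((x,y)\mapsto(1-t)x+ty\bigr)_\#\pi,\qquad 0\leq t\leq1.
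\]
PMOT integrates the velocity $-m_q(\nabla_x\Phi)$ of a scalar field $\Phi$, where
$q=p/(p-1)$, to obtain a terminal map $F_\Phi$. Its loss vanishes when almost all
trajectories are straight with constant speed and $(F_\Phi)_\#\mu_0=\mu_1$. The
exactness theorem of \citet[Theorem~3.2]{zhang2026} identifies $F_\Phi$ with $T_p$.
Among its hypotheses is $\supp\rho_t=\R^d$ for $0<t<1$. The same condition appears
below, although our proofs do not use that theorem.

\section{Exponent Sets of Transport Plans}

\subsection{Definition}

For a probability measure $\pi$ on $\R^d\times\R^d$, define
\[
E(\pi):=\{p\in(1,\infty):\ \supp\pi\text{ is }L_p\text{-cyclically monotone}\}.
\]
The definition needs no moment assumption. When the marginals have finite $p$-th
moments, $p\in E(\pi)$ means that $\pi$ is optimal for $|x-y|^p$. Exchanging the two
coordinates leaves $E(\pi)$ unchanged, so the roles of source and target may be
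exchanged in all our statements about plans.

\subsection{Two Exponents Force Others}

The following is our main result.

\begin{theorem}[Rigidity of plans with two exponents]\label{thm:main}
Let $\pi\in\Pi(\mu_0,\mu_1)$, where $\mu_0$ is absolutely continuous. Assume that
$E(\pi)$ has at least two elements.
\begin{enumerate}
\item[(a)] If $\supp\mu_0$ is convex, then $2\in E(\pi)$.
\item[(b)] If $\supp\mu_0=\R^d$, then $(1,2]\subset E(\pi)$.
\item[(c)] Each of the following conditions implies $E(\pi)=(1,\infty)$:
\begin{enumerate}
\item[(i)] $\supp\rho_t=\R^d$ for some $t\in(0,1)$;
\item[(ii)] $\supp\mu_0=\R^d$ and $\pi$ is induced by a continuous map;
\item[(iii)] $\supp\mu_0=\supp\mu_1=\R^d$ and $\mu_1$ is absolutely continuous.
\end{enumerate}
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof. Combining the theorem with uniqueness
of optimal maps gives the following statement, in which maps are identified when
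they agree $\mu_0$-almost everywhere.

\begin{corollary}[Injective or constant]\label{cor:dichotomy}
Let $\mu_0,\mu_1$ have finite moments of all orders, and let $\mu_0$ be absolutely
continuous with full support. Then $p\mapsto T_p$ has at most one repeated value on
$(1,\infty)$, and a repeated value is taken on all of $(1,2]$. If $\mu_1$ is also
absolutely continuous with full support, or if $T_2$ is continuous, then
$p\mapsto T_p$ is injective or constant.
\end{corollary}

\begin{remark}[Monge's cost]
The cyclical monotonicity inequalities pass to the limit $p\downarrow1$. In cases
(b) and (c), a plan with finite first moments is therefore also optimal for the
cost $|x-y|$.
\end{remark}

\subsection{No Further Exponents Are Forced}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $d\geq2$, and let $F\subset(1,\infty)$ be finite with $|F|\geq2$. In each of the
following cases there is a plan $\pi=(\Id,T)_\#\mu_0$ whose marginals are
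absolutely continuous with finite moments of all orders, and for which:
\begin{enumerate}
\item[(1)] $\supp\mu_0$ is the closure of a connected open set, and $E(\pi)=F$;
\item[(2)] $\mu_0=\mathcal N(0,I)$, and $E(\pi)=F\cup(1,2]$;
\item[(3)] $\supp\mu_0$ is a half-space, and $E(\pi)=F\cup\{2\}$.
\end{enumerate}
\end{theorem}

The constructions are in Appendix~\ref{app:sharp}. Their common building block
consists of two streams of mass that meet where two discs touch. The streams have
different speeds, chosen so that their total changes of potential agree exactly
for the exponents in $F$.

\begin{remark}[Endpoint and interior support]
Counterexample~2 of \citet{zhang2026} concerns the difference between full support
at an endpoint and at interior times for zero-loss flows.
Theorems~\ref{thm:main}(c) and~\ref{thm:sharp}(2) show that this difference also
matters for plans already known to be optimal.
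\end{remark}

\subsection{Smooth Maps with Every Exponent}

\begin{proposition}[Pointwise test and analytic classification]\label{prop:smooth}
Let $\mu_0$ be absolutely continuous with full support, let $\Psi\in C^2(\R^d)$ be
convex, and put $\pi=(\Id,\nabla\Psi)_\#\mu_0$ and $u=\nabla\Psi-\Id$. If
\begin{equation}\label{eq:test}
Du(x)\,u(x)\in\R\,u(x)\qquad\text{for every }x\in\R^d,
\end{equation}
then $E(\pi)=(1,\infty)$. Otherwise $E(\pi)=\{2\}$.

If $\Psi$ is real analytic, then \eqref{eq:test} holds if and only if
$\Psi(x)-|x|^2/2$ is a function of $e\cdot x$ for a unit vector $e$, or a function
of $|P(x-o)|$ for an orthogonal projection $P$ and a point $o$.
\end{proposition}

We prove this in Appendix~\ref{app:smooth}. Together with
Corollary~\ref{cor:dichotomy}, it shows that failure of \eqref{eq:test} at a single
point, for the quadratic map alone, separates every pair of exponents.

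\section{Examples}

We apply the results to transport between a data distribution and a standard
Gaussian reference, as in likelihood-based PMOT. The data are assumed to have
finite moments of all orders. All statements concern exact optimal plans.

\paragraph{The $p$-swap test.}
\citet{zhang2026} compare the exponents $1.5$, $2$ and $3$. Apply
Theorem~\ref{thm:main}(b) from the Gaussian side. For any data distribution, a tie
between $3$ and either of the other exponents forces all three plans to agree. The
only possible partial tie is between $1.5$ and $2$, and it occurs by
Theorem~\ref{thm:sharp}(2) with $F=\{1.5,2\}$. It cannot occur if the data have a
positive density. Also, by Theorem~\ref{thm:main}(c)(i), any terminal map covered
by the PMOT exactness theorem is optimal either for its training exponent alone or
for all exponents.

\paragraph{Gaussian data.}
For nondegenerate Gaussian data, $T_2(x)=x+Ax+b$ with $A$ symmetric. Condition
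\eqref{eq:test} asks that every nonzero vector in $b+\operatorname{range}A$ be an
eigenvector of $A$. This holds exactly when $A=0$, or when $A$ is a multiple of an
orthogonal projection and $b\in\operatorname{range}A$. The condition agrees with
the affine criterion of \citet{brizzi2026}. When it fails,
Corollary~\ref{cor:dichotomy} shows in addition that the maps $T_p$ with $p\neq2$
all differ from one another.

\paragraph{8-Gaussians.}
Let the data be the equal mixture of eight isotropic Gaussians of the same
variance, placed at the vertices of a regular octagon centered at the origin. Both
densities are positive and real analytic on $\R^2$. The Brenier map $\nabla\Psi$ is
then a smooth diffeomorphism \citep{cordero2019}, and $\Psi$ is real analytic as a
smooth solution of an analytic elliptic equation \citep{morrey1958}. By uniqueness,
$\phi=\Psi-|\cdot|^2/2$ is invariant under the rotation $Q$ by $\pi/4$.

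Suppose that \eqref{eq:test} holds. If $\phi$ is a function of $e\cdot x$, then
$\nabla\phi$ is parallel to both $e$ and $Qe$, so it vanishes. If $\phi$ is radial
about $o\neq0$, then $\nabla\phi(x)$ is parallel to both $x-o$ and $x-Qo$, so again
it vanishes. In all cases $\phi$ is radial about the origin, which makes the data
rotation invariant. This is false. Hence the maps $T_p$, $1<p<\infty$, are pairwise
distinct on this benchmark.

\section{Related Work}

\paragraph{Maps that are optimal for several costs.}
The closest result that we know is \citet[Theorem~5.1]{brizzi2026}. It shows that
an affine map with symmetric linear part, under a condition on its translation
part, is optimal for some $p\neq2$ exactly when its spectrum lies in $\{1,\zeta\}$
for some $\zeta\geq0$. Theorem~\ref{thm:main} treats arbitrary maps and arbitrary
pairs of exponents. In the opposite direction, \citet{cavalletti2014} observed that
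transport along the rays of a $1$-Lipschitz function, monotone in the values of
that function, is cyclically monotone for the squared distance.
Lemma~\ref{lem:rays-example} is a version of this observation.

\paragraph{Inverse OT and flow models.}
\citet{gonzalez2023} identify costs from transport observations for families of
marginals. \citet{peyre2026} identify bilinear costs from one smooth plan under a
spanning condition. They also show, under regularity and nondegeneracy assumptions,
that a small cost perturbation preserves an optimal map if its $x$-derivative along
the map is a gradient field. Our results allow discontinuous maps and distant
exponents, where that condition is no longer sufficient: it holds for every
exponent in cases (2) and (3) of Theorem~\ref{thm:sharp}. The importance of
interior support for straight gradient flows was shown by \citet{hertrich2025} for
the quadratic cost, and \citet{zhang2026} use it for general $p$.

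\paragraph{Functions with parallel gradients.}
Lipschitz maps of rank at most one on a cube factor through trees
\citep{wenger2014,esmayli2021}, and the cancellation argument in
Lemma~\ref{lem:calculus} is inspired by this theory. The distributional form of
that lemma in the plane is a chain rule of the kind proved by
\citet{bianchini2016}. We need it along every Lipschitz curve, in the form that
\citet{bolte2021} call a conservative field. Lemma~\ref{lem:ray} adapts the usual
propagation of characteristics for the eikonal equation \citep{cannarsa2004}.
Condition \eqref{eq:test} is the local condition for a transnormal function, whose
link with isoparametric hypersurfaces is classical \citep{wang1987,cecil2015}.

\section{Conclusion}

We determined which exponents are forced when one transport plan is optimal for
finitely many power costs. Once there are two exponents, convex support adds the
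quadratic cost, full support at one endpoint adds the interval $(1,2]$, and full
support in the interior adds every exponent. Between positive densities, an exact
$p$-swap test thus separates all pairs of exponents or none. Our results concern
exact equality of plans. They do not bound the distance between distinct maps from
below, and they do not describe all infinite exponent sets that can occur in cases
(a) and (b) of Theorem~\ref{thm:main}.

\appendix

\section{Details for Theorem~\ref{thm:main}}\label{app:main}

Throughout, $\Gamma\subset\R^d\times\R^d$ is closed, and $\Omega$ is an open subset
of the closure of its first projection. We write
\[
\Gamma(x)=\{y:(x,y)\in\Gamma\},\qquad
\Gamma^{-1}(y)=\{x:(x,y)\in\Gamma\},\qquad
U(x)=\Gamma(x)-x.
\]
Let $K:\R^d\to\R^d$ be continuous. A locally Lipschitz function $f:\Omega\to\R$ is
a \emph{primitive of $K(U)$} if, for every Lipschitz curve $\gamma$ in $\Omega$ and
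almost every $t$,
\begin{equation}\label{eq:primitive}
(f\circ\gamma)'(t)=K(u)\cdot\gamma'(t)\qquad\text{for all }u\in U(\gamma(t)).
\end{equation}

\subsection{Potentials along Curves}

The first lemma collects standard facts.

\begin{lemma}\label{lem:basic}
Let $\Gamma$ have an $L_p$-potential $\phi_p$. Then $U$ is nonempty and locally
bounded on $\Omega$, and $\phi_p$ is a primitive of $m_p(U)$. For almost every
$x\in\Omega$, the set $U(x)$ is a singleton $\{u(x)\}$. At every such point, any
primitive of $K(U)$ is differentiable with gradient $K(u(x))$.
\end{lemma}

\begin{proof}
Suppose that $(x_n,y_n)\in\Gamma$, $x_n\to x\in\Omega$, $|y_n|\to\infty$ and
$y_n/|y_n|\to e$. Choose $(x',y')\in\Gamma$ with $(x'-x)\cdot e>0$. Two-point
monotonicity and convexity give
\[
L_p(y'-x_n)-L_p(y'-x')\geq L_p(y_n-x_n)-L_p(y_n-x')
\geq m_p(y_n-x')\cdot(x'-x_n).
\]
The left side is bounded and the right side tends to $+\infty$, a contradiction.
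Thus $U$ is locally bounded. Since $\Gamma$ is closed, $U$ is also nonempty and
upper semicontinuous on $\Omega$.

For $y\in\Gamma(x)$, \eqref{eq:potential} gives
$\phi_p(x)-\phi_p(z)\leq L_p(y-z)-L_p(y-x)$, so $\phi_p$ is locally Lipschitz on
$\Omega$. Let $\gamma$ and $\phi_p\circ\gamma$ be differentiable at an interior time
$t$, and let $y\in\Gamma(\gamma(t))$. The function
$\tau\mapsto\phi_p(\gamma(\tau))+L_p(y-\gamma(\tau))$ is minimal at $t$, which gives
\eqref{eq:primitive}. Likewise, if $\phi_p$ is differentiable at $x$, then
$m_p(u)=\nabla\phi_p(x)$ for all $u\in U(x)$, so $U(x)$ is a singleton. For the last
assertion, integrate \eqref{eq:primitive} along segments from $x$ and use upper
semicontinuity of $U$.
\end{proof}

In the next two lemmas we assume:
\begin{equation}\tag{H}\label{eq:H}
\text{$\Omega$ is convex, and $\Gamma$ is $L_p$- and $L_r$-cyclically monotone,
where $1<p<r$.}
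\end{equation}

\begin{lemma}[Rescaling the displacement]\label{lem:calculus}
Assume \eqref{eq:H}. Let $k:[0,\infty)\to\R$ be continuous with $k(0)=0$, and put
$K(w)=k(|w|)w/|w|$, $K(0)=0$. Then $K(U)$ has a primitive $f_k$ on $\Omega$.
\end{lemma}

\begin{proof}
Let $G=(\phi_p,\phi_r):\Omega\to\R^2$ be a pair of potentials. By
Lemma~\ref{lem:basic}, $G$ is locally Lipschitz and $DG$ has rank at most one almost
everywhere. Define $N:\R^2\to\R$ by
\[
N(a,b)=a\,\ell^{1-p}k(\ell),\quad\text{where }\ell=(b/a)^{1/(r-p)},
\quad\text{if }ab>0,
\]
and $N(a,b)=0$ otherwise. Then $N(\lambda w)=\lambda N(w)$ for all $\lambda\in\R$.
For a Lipschitz curve $\gamma:[0,1]\to\Omega$, put $\sigma=G\circ\gamma$. For almost
every $t$ and all $u\in U(\gamma(t))$, we have
$\sigma'=(m_p(u)\cdot\gamma',m_r(u)\cdot\gamma')$, and hence
\begin{equation}\label{eq:N}
N(\sigma'(t))=K(u)\cdot\gamma'(t).
\end{equation}
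In particular, $N(\sigma')$ is essentially bounded. It suffices to prove
\begin{equation}\label{eq:loop}
\int_0^1N(\sigma'(t))\dd t=0\qquad\text{whenever }\gamma(0)=\gamma(1).
\end{equation}
Indeed, we can then define $f_k(x)$ by this integral along any Lipschitz curve from
a fixed base point to $x$. By \eqref{eq:N}, $f_k$ is locally Lipschitz and satisfies
\eqref{eq:primitive}. Fix a closed curve $\gamma$.

(1) We first show that
\begin{equation}\label{eq:current}
\int_0^1\omega(\sigma)\cdot\sigma'\dd t=0
\qquad\text{for every }\omega\in C^\infty(\R^2;\R^2).
\end{equation}
Let $G_\varepsilon$ be a mollification of $G$, and set
$V_\varepsilon=DG_\varepsilon^\top\omega(G_\varepsilon)$. Then
\[
\partial_i(V_\varepsilon)_j-\partial_j(V_\varepsilon)_i
=(\partial_1\omega_2-\partial_2\omega_1)(G_\varepsilon)\,
\det(\partial_iG_\varepsilon,\partial_jG_\varepsilon).
\]
The right side tends to zero in $L^1_{\mathrm{loc}}$ by dominated convergence and
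the rank bound. Thus $V=DG^\top\omega(G)$ is curl-free in distributions. As $\Omega$
is convex, $V=\nabla f$ almost everywhere for a locally Lipschitz $f$.

For small $z\in\R^d$, put $\sigma_z=G(\gamma+z)$ and
$I(z)=\int_0^1\omega(\sigma_z)\cdot\sigma_z'\dd t$. By Fubini's theorem, for almost
every $z$ the integrand equals $(f(\gamma+z))'$ for almost every $t$, so $I(z)=0$.
As $z\to0$, the curves $\sigma_z$ converge uniformly to $\sigma$ with bounded
Lipschitz constants, so $\sigma_z'\to\sigma'$ weakly-$*$ in $L^\infty$. Therefore
$I(0)=0$, which is \eqref{eq:current}.

(2) Let $A$ be the set of $t\in(0,1)$ at which $\sigma'(t)$ exists and is nonzero.
Put $\tau=\sigma'/|\sigma'|$ on $A$, and $A_w=A\cap\sigma^{-1}(w)$. For bounded
measurable $\theta$, the area formula gives
\[
\int_A\theta(t)\dd t
=\int_{\R^2}\sum_{t\in A_w}\frac{\theta(t)}{|\sigma'(t)|}\dd\mathcal H^1(w).
\]
Taking $\theta=|\sigma'|$ shows that the cardinality of $A_w$ is integrable. Taking
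$\theta=\omega(\sigma)\cdot\sigma'$ and using \eqref{eq:current}, we obtain
\[
\sum_{t\in A_w}\tau(t)=0\qquad\text{for $\mathcal H^1$-almost every }w.
\]
If $\sigma(t)=\sigma(t')$ and $\sigma'(t),\sigma'(t')$ are linearly independent, then
\[
\sigma(t+a)-\sigma(t'+b)=a\sigma'(t)-b\sigma'(t')+o(|a|+|b|)\neq0
\]
for small $(a,b)\neq0$. Such pairs $(t,t')$ form a discrete, hence countable, set.
So for all but countably many $w$, the vectors $\tau(t)$ with $t\in A_w$ agree up to
sign. Since $N$ is odd, $\sum_{t\in A_w}N(\tau(t))=0$ for almost every $w$. The area
formula with $\theta=N(\sigma')$ now yields \eqref{eq:loop}.
\end{proof}

\subsection{Convexity and Descent}

\begin{lemma}[Convexity]\label{lem:convex}
Assume \eqref{eq:H}. If $k$ is nondecreasing and $1$-Lipschitz with $k(0)=0$, then
$\Psi_k(x)=|x|^2/2+f_k(x)$ is convex on $\Omega$.
\end{lemma}

\begin{proof}
Uniform convergence of $k$ implies locally uniform convergence of $f_k$, normalized
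at a base point. We may therefore assume that $k\in C^1$ and $0\leq k'\leq1$. For
$w\neq0$ and $e=w/|w|$,
\[
DK(w)=k'(|w|)\,e\otimes e+\frac{k(|w|)}{|w|}(I-e\otimes e).
\]
Thus $0\preceq DK(w)\preceq I$, and $DK(w)$ commutes with the positive definite
matrix $D^2L_p(w)$.

(1) We first work on the open set $\Omega^*=\{x\in\Omega:0\notin U(x)\}$. Each of
its points lies in a ball $B\subset\Omega^*$ on which all displacements satisfy
$0<\alpha\leq|u|\leq\beta$, and which has diameter less than $\alpha/2$. For
$z\in B$,
\[
\phi_p(z)=\max\{\phi_p(x)+L_p(y-x)-L_p(y-z):(x,y)\in\Gamma,\ x\in B\}.
\]
The functions in this maximum have uniformly bounded Hessians on $B$, so $\phi_p$
is semiconvex there. Hence $\xi=\nabla\phi_p=m_p(u)$ is locally of bounded
variation, $D\xi$ is symmetric, and its singular part is positive semidefinite. The
density $\nabla\xi$ of its absolutely continuous part is the Alexandrov Hessian of
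$\phi_p$. The second-order condition at the minimum in \eqref{eq:potential} gives
\[
\nabla\xi+D^2L_p(u)\succeq0\qquad\text{almost everywhere on }B.
\]

We have $\nabla f_k=J(\xi)$ with $J=K\circ m_p^{-1}$. The map $J$ is radial with a
nonnegative nondecreasing profile, so it is monotone. It is $C^1$ near the closed
annulus containing the values of $\xi$, and there
\[
DJ(m_p(w))=DK(w)\,D^2L_p(w)^{-1}
\]
is symmetric and positive semidefinite. The chain rule for BV functions
\citep[Theorem~3.96]{ambrosio2000} states that
\[
D^2f_k=DJ(\xi)\nabla\xi\,\mathcal L^d
+DJ(\tilde\xi)\,D^c\xi
+\bigl(J(\xi^+)-J(\xi^-)\bigr)\otimes\nu\,\mathcal H^{d-1}|_{S_\xi}.
\]
Here $\tilde\xi$ is the approximate limit, $D^c\xi$ is the Cantor part, and $S_\xi$
is the jump set, with normal $\nu$ and traces $\xi^\pm$. The three terms are
mutually singular and their sum is symmetric, so each is symmetric.

A product $MP$ of symmetric positive semidefinite matrices has the eigenvalues of
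$M^{1/2}PM^{1/2}$. If $MP$ is symmetric, it is therefore positive semidefinite.
Applied to the density of $D^c\xi$ with respect to $|D^c\xi|$, this shows that the
Cantor term is positive semidefinite. It also gives
\[
DJ(\xi)\nabla\xi+DK(u)=DJ(\xi)\bigl(\nabla\xi+D^2L_p(u)\bigr)\succeq0,
\]
so the density of the first term is at least $-I$. On the jump set,
$\xi^+-\xi^-=a\nu$ with $a>0$. Symmetry gives $J(\xi^+)-J(\xi^-)=b\nu$, and
monotonicity of $J$ gives $b\geq0$. Altogether $D^2\Psi_k\succeq0$ on $B$. Thus
$\Psi_k$ is locally convex on $\Omega^*$.

(2) It remains to cross the fixed points. Take a line $x+tw$ with $|w|=1$. On the
open interval of $t$ for which $x+tw\in\Omega$, put
\[
\psi(t)=f_k(x+tw)+t^2/2,\qquad Z=\{t:0\in U(x+tw)\}.
\]
We must prove that $\psi$ is convex. The set $Z$ is relatively closed, and
$\psi'(t)=t$ almost everywhere on $Z$ by \eqref{eq:primitive}. By step (1), $\psi$ is
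convex on each component $(a,b)$ of the complement of $Z$.

Suppose that $a\in Z$, and put $z=x+aw$. Let $\tau_n\downarrow0$ and
$u_n\in U(z+\tau_nw)$, with $u_n\to u$. Two-point monotonicity against
$(z,z)\in\Gamma$ gives
\[
L_p(u_n)\leq L_p(u_n+\tau_nw)+\tau_n^p/p.
\]
Dividing by $\tau_n$ and passing to the limit yields $m_p(u)\cdot w\geq0$, and hence
$K(u)\cdot w\geq0$. By \eqref{eq:primitive} and local boundedness of $U$, it follows
that $\psi'(a+)\geq a$. In the same way, $\psi'(b-)\leq b$ if $b\in Z$.

Consequently, outside a null set of times, $\psi'(t)\leq c\leq\psi'(t')$ whenever
$t\leq c\leq t'$ and $c\in Z$. Two times with no point of $Z$ between them lie in one
component. So $\psi'$ is nondecreasing outside a null set, and $\psi$ is convex.
\end{proof}

The next lemma turns a primitive into a potential when $\Gamma$ is the entire graph
of a subdifferential.

\begin{lemma}[Descent]\label{lem:descent}
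Let $\Gamma=\partial\Psi$ for a convex function $\Psi:\R^d\to\R$, and let
$h\in C^1(\R^d)$ be convex. Every primitive $f$ of $\nabla h(U)$ on $\R^d$ is an
$h$-potential for $\Gamma$.
\end{lemma}

\begin{proof}
Fix $(x_0,y_0)\in\Gamma$ and $z\in\R^d$, and put $\Delta(x)=f(x)+h(y_0-x)$. The
convex function $\Psi(x)-y_0\cdot x$ is minimal at $x_0$. Its gradient flow from $z$
is a Lipschitz curve $\gamma:[0,\infty)\to\R^d$ with
\[
\gamma'(t)=y_0-y(t),\qquad y(t)\in\partial\Psi(\gamma(t)),
\]
for almost every $t$, and it converges to a minimizer $x_\infty$
\citep{brezis1973,bruck1975}. Since $y(t)-\gamma(t)\in U(\gamma(t))$,
\[
(\Delta\circ\gamma)'
=\bigl(\nabla h(y-\gamma)-\nabla h(y_0-\gamma)\bigr)\cdot(y_0-y)\leq0.
\]
Thus $\Delta(z)\geq\Delta(x_\infty)$. Every point $x$ of the segment from $x_\infty$
to $x_0$ is a minimizer, so $y_0-x\in U(x)$. By \eqref{eq:primitive}, $\Delta$ is
constant on this segment. Hence $\Delta(z)\geq\Delta(x_0)$.
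\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\Gamma=\supp\pi$, and fix $p<r$ in $E(\pi)$.

\begin{proof}[Proof of (a)]
Let $\Omega$ be the interior of $\supp\mu_0$. The boundary of a convex set is
Lebesgue null, so $\mu_0(\Omega)=1$, and \eqref{eq:H} holds. By
Lemma~\ref{lem:basic} and absolute continuity, $\pi$ is concentrated on
\[
\Gamma_0=\{(x,y)\in\Gamma:x\in\Omega,\ U(x)\text{ is a singleton}\}.
\]
Hence $\Gamma=\overline{\Gamma_0}$. Lemma~\ref{lem:convex} with $k(\ell)=\ell$ gives
a convex function $\Psi$ on $\Omega$ with $y=\nabla\Psi(x)$ on $\Gamma_0$. So
$\Gamma_0$, and therefore $\Gamma$, is $L_2$-cyclically monotone.
\end{proof}

Now suppose that $\supp\mu_0=\R^d$. For $a>0$, let $K^a$ and $f^a$ be the field and
primitive of Lemma~\ref{lem:calculus} for $k(\ell)=\min(\ell,a)$. The function $f^a$
is $a$-Lipschitz. Lemma~\ref{lem:convex} gives
\begin{equation}\label{eq:subgradient}
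f^a(z)\geq f^a(x)+K^a(u)\cdot(z-x)-\tfrac12|z-x|^2
\qquad(x,z\in\R^d,\ u\in U(x)),
\end{equation}
first for $(x,x+u)\in\Gamma_0$ and then on $\Gamma$ by continuity.

\begin{lemma}[Propagation along rays]\label{lem:ray}
Let $(x,y)\in\Gamma$ with $y=x+\ell e$, $|e|=1$, and let $0<a<\ell$. Then the point
$x'=y-ae$ satisfies
\[
f^a(x')=f^a(x)+a(\ell-a),\qquad\Gamma(x')\subset y+[0,\infty)e.
\]
\end{lemma}

\begin{proof}
Consider the identity
\begin{equation}\label{eq:calibrated}
f^a(x+te)=f^a(x)+at.
\end{equation}
If it holds for some $t>0$, it holds on $[0,t]$ by the Lipschitz bound. Moreover,
$f^a(x)+a|\cdot-x|$ then touches $f^a$ from above at $x+te$. Comparison with
\eqref{eq:subgradient} shows that $K^a(u)=ae$ for all $u\in U(x+te)$, so
$u=\lambda e$ with $\lambda>0$. By part (a), $\Gamma$ is monotone, which gives
$t+\lambda\geq\ell$. Thus \eqref{eq:calibrated} with $t>0$ implies
\begin{equation}\label{eq:forward}
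U(x+te)\subset[\ell-t,\infty)e.
\end{equation}
It is therefore enough to prove \eqref{eq:calibrated} for $t=\ell-a$. By continuity,
we may assume that $(x,y)\in\Gamma_0$. Then \eqref{eq:forward} also holds for $t=0$.

Let $t_*$ be the largest $t\in[0,\ell-a]$ satisfying \eqref{eq:calibrated}, and
suppose that $t_*<\ell-a$. Put $z=x+t_*e$. By \eqref{eq:forward} and upper
semicontinuity, all displacements on some closed ball $\overline B(z,R)$ have length
greater than $a$. For $0<b<a$, let $z_b$ maximize $f^a-b|\cdot-z|$ on this ball. If
$z_b$ were interior, a small step of length $\varepsilon$ in the direction of any
$u\in U(z_b)$ would increase this function by at least
$(a-b)\varepsilon-\varepsilon^2/2>0$, by \eqref{eq:subgradient}. So $|z_b-z|=R$ and
$f^a(z_b)\geq f^a(z)+bR$. Letting $b\uparrow a$ gives a unit vector $e'$ with
\[
f^a(z+Re')=f^a(z)+aR.
\]
If $t_*>0$, the Lipschitz bound gives $t_*+R\leq|t_*e+Re'|$, so $e'=e$. If $t_*=0$,
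then $f^a$ has gradient $ae$ at $z$ and slope $a$ in the direction $e'$, so again
$e'=e$. Thus \eqref{eq:calibrated} holds on $[0,t_*+R]$, contradicting the choice of
$t_*$.
\end{proof}

\begin{proof}[Proof of (b)]
Consider the Huber costs
\[
h_a(w)=\int_0^{|w|}\min(\ell,a)\dd\ell,\qquad a>0.
\]
We claim that $f^a$ is an $h_a$-potential. Fix $(x,y)\in\Gamma$. If $|y-x|\leq a$,
put $x'=x$. Otherwise take $x'$ from Lemma~\ref{lem:ray}. In both cases some
$u\in U(x')$ satisfies $K^a(u)=y-x'$, and
\[
f^a(x')+\tfrac12|y-x'|^2=f^a(x)+h_a(y-x).
\]
Inequality \eqref{eq:subgradient} at $x'$ can therefore be written as
\[
f^a(z)+\tfrac12|y-z|^2\geq f^a(x)+h_a(y-x).
\]
This is \eqref{eq:potential} for $|z-y|\leq a$. Outside that ball, $h_a(y-\cdot)$
grows at rate $a$ along rays from $y$, while $f^a$ is $a$-Lipschitz. So
\eqref{eq:potential} holds for every $z$, proving the claim.

For $1<s<2$ and $\ell\geq0$,
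\[
\int_0^\infty\min(\ell,a)\,a^{s-3}\dd a=\frac{\ell^{s-1}}{(s-1)(2-s)},
\qquad\text{so}\qquad
L_s=(s-1)(2-s)\int_0^\infty h_a\,a^{s-3}\dd a.
\]
Integrating the cyclical monotonicity inequalities for $h_a$ gives $s\in E(\pi)$.
Part (a) covers $s=2$.
\end{proof}

\begin{proof}[Proof of (c)]
Fix $s>1$.

\emph{Case (i).} For $(x,y)\in\Gamma$, write $z=(1-t)x+ty$ and $v=y-x$. Let
$\Gamma^+$ be the set of resulting pairs $(z,y)$, and $\Gamma^-$ the set of pairs
$(z,x)$. Both sets are closed and have dense first projection. For $L=L_p$ or $L_r$,
cyclical monotonicity and convexity give
\[
\sum_iL(v_i)\leq\sum_iL(y_{\sigma(i)}-x_i)
\leq\sum_i\Bigl[tL(v_i)+(1-t)L\Bigl(\frac{y_{\sigma(i)}-z_i}{1-t}\Bigr)\Bigr].
\]
By homogeneity, $\Gamma^+$ satisfies \eqref{eq:H} with $\Omega=\R^d$. By symmetry, so
does $\Gamma^-$. If two pairs have the same $z$ and velocities $v,v'$, then
\[
L_p(v)+L_p(v')\leq L_p(tv+(1-t)v')+L_p(tv'+(1-t)v),
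\]
and strict convexity gives $v=v'$. Thus $v$ is a function of $z\in\R^d$, and the
displacements of $\Gamma^+$ and $\Gamma^-$ are the singletons $\{(1-t)v(z)\}$ and
$\{-tv(z)\}$. By Lemmas~\ref{lem:basic} and~\ref{lem:convex}, each of $\Gamma^\pm$ is
the graph of the gradient of a differentiable convex function on $\R^d$.

Lemma~\ref{lem:calculus} provides a primitive $f$ of $m_s(v)$. Apply
Lemma~\ref{lem:descent} to $\Gamma^+$ with $f$ and $h=(1-t)L_s(\cdot/(1-t))$, and to
$\Gamma^-$ with $-f$ and $h=tL_s(\cdot/t)$. For $(x_i,y_i),(x_j,y_j)\in\Gamma$ and any
$z\in\R^d$, we get
\begin{align*}
f(z)+(1-t)L_s\Bigl(\frac{y_j-z}{1-t}\Bigr)&\geq f(z_j)+(1-t)L_s(v_j),\\
-f(z)+tL_s\Bigl(\frac{x_i-z}{t}\Bigr)&\geq-f(z_i)+tL_s(v_i).
\end{align*}
Adding these at $z=(1-t)x_i+ty_j$ gives
\[
L_s(y_j-x_i)\geq f(z_j)-f(z_i)+(1-t)L_s(v_j)+tL_s(v_i).
\]
Taking $j=\sigma(i)$ and summing over $i$ shows that $s\in E(\pi)$.

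In the other two cases, the proof of (a) gives a convex $\Psi:\R^d\to\R$ with
$\Gamma\subset\partial\Psi$. It suffices to prove $\Gamma=\partial\Psi$, since
Lemma~\ref{lem:calculus} with $k(\ell)=\ell^{s-1}$ and Lemma~\ref{lem:descent} then
produce an $L_s$-potential. The subdifferential of a finite convex function at $x$
is the convex hull of the limits of its gradients at points tending to $x$
\citep[Theorem~25.6]{rockafellar1970}. As $\Gamma$ is closed with nonempty fibers,
\begin{equation}\label{eq:hull}
\partial\Psi(x)=\operatorname{conv}\Gamma(x)\qquad\text{for every }x.
\end{equation}

\emph{Case (ii).} Here $\Gamma$ is the graph of the continuous map, so
\eqref{eq:hull} gives $\Gamma=\partial\Psi$.

\emph{Case (iii).} Lemmas~\ref{lem:basic} and~\ref{lem:ray} also apply to the
reversed plan. In particular, every $\Gamma^{-1}(y)$ is nonempty, the conjugate
$\Psi^*$ is finite, and $\partial\Psi^*(y)=\operatorname{conv}\Gamma^{-1}(y)$. If
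$(x,y)\in\Gamma$, $x\neq y$, $e=(y-x)/|y-x|$, and $z$ lies in the open segment
$]x,y[$, then Lemma~\ref{lem:ray} in the two directions gives
\begin{equation}\label{eq:two-rays}
\partial\Psi(z)\subset y+[0,\infty)e,\qquad
\partial\Psi^*(z)\subset x-[0,\infty)e.
\end{equation}

Fix $x$ such that $C=\partial\Psi(x)$ is not a singleton. Let $y$ be a point of $C$
farthest from $x$. It is an extreme point, so $(x,y)\in\Gamma$ by \eqref{eq:hull}.
Put $e=(y-x)/|y-x|$.

We claim that $C$ meets $]x,y[$. Let $m=(x+y)/2$ and choose $x'\in\Gamma^{-1}(m)$.
By \eqref{eq:two-rays}, $x'\in x-[0,\infty)e$. If $x'=x$, then $m\in C$. Otherwise
$x\in\,]x',m[$, and \eqref{eq:two-rays} for the pair $(x',m)$ gives
$C\subset m+[0,\infty)e$. Then $C$ is a nondegenerate segment inside $[m,y]$. This
proves the claim. Fix $z\in C\,\cap\,]x,y[$.

Let $w$ be in the relative interior of $C$, and choose $x''\in\Gamma^{-1}(w)$.
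Monotonicity gives $(x''-x)\cdot(w-w')\geq0$ for all $w'\in C$. Hence $x''-x$ is
orthogonal to $C-C$, and in particular to $e$. Since $w$ is a subgradient at both
$x$ and $x''$,
\[
\Psi(x'')-\Psi(x)=w\cdot(x''-x)=z\cdot(x''-x).
\]
Together with $z\in\partial\Psi(x)$, this gives $z\in\partial\Psi(x'')$. Now
\eqref{eq:two-rays} shows that $x''-x$ is parallel to $e$. Thus $x''=x$ and
$w\in\Gamma(x)$. Since $\Gamma(x)$ is closed, it equals $C$.
\end{proof}

\section{Details for Theorem~\ref{thm:sharp}}\label{app:sharp}

It suffices to treat $d=2$. In higher dimensions, extend the map by the identity
and the source by an independent standard Gaussian. This preserves the exponent
set: the new support contains a copy of the old one, and the extra coordinates can
only increase the cost of a permuted pairing.

\subsection{The Building Block}

\begin{lemma}\label{lem:rays-example}
Let $S\subset\R^2$ be nonempty and closed, and put
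$\varrho=\operatorname{dist}(\cdot,S)$. Let $g:[0,\infty)\to[0,\infty)$ have bounded
support, with $\tau-g(\tau)$ nonnegative and nondecreasing. Let $T_g$ move each $x$
a distance $g(\varrho(x))$ toward a nearest point of $S$. For every $s>1$,
\[
\phi_{g,s}(x)=\int_{\varrho(x)}^\infty g(\tau)^{s-1}\dd\tau
\]
is an $L_s$-potential for the graph of $T_g$.
\end{lemma}

\begin{proof}
Put $a=\varrho(x)$ and $b=a-g(a)=\varrho(T_gx)$. The function
\[
H(\tau)=\int_\tau^\infty g^{s-1}+\frac{|\tau-b|^s}{s}
\]
has, almost everywhere, a derivative with the sign of $\tau-g(\tau)-b$. It is
therefore minimal at $a$. Since $|T_gx-z|\geq|b-\varrho(z)|$,
\[
\phi_{g,s}(z)+L_s(T_gx-z)\geq H(\varrho(z))\geq H(a)
=\phi_{g,s}(x)+L_s(T_gx-x).\qedhere
\]
\end{proof}

Let $n=|F|$ and $\theta=2^{-1/n}$. Define
\[
M(s)=c\prod_{p\in F}\bigl(\theta^{s-1}-\theta^{p-1}\bigr)
=\sum_{i=0}^n\beta_i\,\theta^{i(s-1)},
\]
with $c>0$ chosen so that $\sum_i|\beta_i|=1$. The real zeros of $M$ are exactly the
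elements of $F$. Fix $\eta\in(0,1/4]$ such that
\begin{equation}\label{eq:eta}
3p\,\eta^{p-1}\leq1\quad\text{and}\quad\eta\leq4^{2-p}
\qquad\text{for all }p\in F.
\end{equation}
For $0<\delta\leq\eta/4$, define two profiles $g_\pm$ as follows. On $[0,1]$, put
$g_\pm(\tau)=\eta\tau$. To the right of $1$, let $g_\pm$ take the values
$\eta\theta^i$, $i=0,\dots,n$, on consecutive intervals of lengths
$\delta\max(\pm\beta_i,0)$, and let it vanish afterwards. These values lie in
$[\eta/2,\eta]$. Both profiles satisfy the assumptions of
Lemma~\ref{lem:rays-example} and vanish beyond $1+\delta$. Moreover,
\[
\int_0^\infty\bigl(g_+^{s-1}-g_-^{s-1}\bigr)=\delta\eta^{s-1}M(s).
\]
Take $S=\{(x_1,0):|x_1|\geq1\}$, so that
\[
\varrho(x)^2=\max(1-|x_1|,0)^2+x_2^2.
\]
For $\pm x_2\geq0$, define
\[
T^\delta(x)=T_{g_\pm}(x),\qquad
\phi^\delta_s(x)=\int_0^\infty g_+^{s-1}-\int_0^{\varrho(x)}g_\pm^{s-1}.
\]
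The two definitions agree on the axis, where $\varrho\leq1$. The function
$\phi_s^\delta$ is Lipschitz with gradient $m_s(T^\delta-\Id)$ almost everywhere. On
$\{\varrho>1+\delta\}$, the map $T^\delta$ is the identity and
\begin{equation}\label{eq:jump}
\phi_s^\delta=0\quad\text{for }x_2>0,\qquad
\phi_s^\delta=\delta\eta^{s-1}M(s)\quad\text{for }x_2<0.
\end{equation}

\begin{lemma}\label{lem:block}
For $p\in F$, the function $\phi=\phi_p^\delta$ is a nonnegative $L_p$-potential for
the graph of $T^\delta$. It vanishes on $\{\varrho>1+\delta\}$, and
\begin{equation}\label{eq:small}
\phi(x)+L_p(T^\delta x-x)\leq1/p\qquad\text{for every }x.
\end{equation}
\end{lemma}

\begin{proof}
Since $M(p)=0$, we have $\phi=\phi_{g_\pm,p}$ on
$\{\pm x_2\geq0\}\cup\{\varrho\leq1\}$. So $0\leq\phi\leq2\eta^{p-1}$, and
\eqref{eq:small} follows from \eqref{eq:eta}.

We check \eqref{eq:potential} for $y=T^\delta x$, assuming $x_2\geq0$; the other case
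is symmetric. If $\varrho(x)>1$ and $g_+(\varrho(x))=0$, the right side vanishes and
there is nothing to prove. Otherwise,
\[
y_2\geq0,\qquad\varrho(y)\leq\max(1-\eta,\,1+\delta-\eta/2)\leq1-\eta/4.
\]
Lemma~\ref{lem:rays-example} gives \eqref{eq:potential} when $z_2\geq0$ or
$\varrho(z)\leq1$, and \eqref{eq:small} gives it when $|z-y|\geq1$.

In the remaining case, put $z(\tau)=(z_1,-\tau)$, and choose
$\tau_0\in[0,|z_2|)$ with $\varrho(z(\tau_0))=1$. For $\tau_0\leq\tau\leq|z_2|$, the
distance $D=|z(\tau)-y|$ lies in $[\eta/4,1]$. By \eqref{eq:eta},
$D^{p-2}\geq\eta^{p-1}$. Hence, for almost every such $\tau$,
\[
\frac{\mathrm d}{\mathrm d\tau}\bigl[\phi(z(\tau))+L_p(y-z(\tau))\bigr]
=D^{p-2}(\tau+y_2)-g_-(\varrho)^{p-1}\frac{\tau}{\varrho}
\geq\tau\bigl(D^{p-2}-\eta^{p-1}\bigr)\geq0.
\]
As \eqref{eq:potential} holds at $z(\tau_0)$, it holds at $z$.
\end{proof}

\subsection{The Three Constructions}

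In each construction, $\mu_0$ is the standard Gaussian conditioned on an open set
$\Omega$, and $\pi=(\Id,T)_\#\mu_0$. The map $T$ has at most linear growth and is a
local diffeomorphism outside a closed null set. So $\mu_1=T_\#\mu_0$ is absolutely
continuous with finite moments of all orders. If $s\in E(\pi)$, then by
Lemma~\ref{lem:basic} any $L_s$-potential is locally Lipschitz on $\Omega$ with
gradient $m_s(T-\Id)$ almost everywhere. It is therefore determined up to a constant
on each connected open subset of $\Omega$.

\paragraph{Counterexample 1: connected support forces no further exponent.}
Let
\[
\Omega=\R^2\setminus\bigl([-1,1]\times[-2,2]\bigr),\qquad\delta=\eta/4.
\]
Put $T=T^\delta$ on $\{x_1>1\}$ and $T=\Id$ elsewhere.

For $p\in F$, let $\phi=\phi_p^\delta\mathbf 1_{\{x_1>1\}}\geq0$. We check
\eqref{eq:potential} for $x,z\in\Omega$ and $y=Tx$. If $x_1\leq1$, the right side is
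zero. If $x_1>1$, then $y_1=x_1$. For $z_1\geq-1$ we have $\phi(z)=\phi_p^\delta(z)$,
and Lemma~\ref{lem:block} applies. For $z_1<-1$ we have $|z-y|\geq1$, and
\eqref{eq:small} applies. Thus $F\subset E(\pi)$.

Conversely, let $\phi$ be an $L_s$-potential. The points $(2,3)$ and $(2,-3)$ can be
joined around the left of the rectangle, within an open set where $T=\Id$. So $\phi$
takes the same value at both. On $\{x_1>1\}$, however, $\phi-\phi_s^\delta$ is
constant. By \eqref{eq:jump}, $M(s)=0$. Hence $E(\pi)=F$.

\paragraph{Counterexample 2: a Gaussian source forces nothing above $2$.}
Let $\Omega=\R^2$ and
\[
\delta_j=\frac{\eta}{4\log(j+2)},\qquad j\geq1.
\]
On the strip $\{|x_2-10j|<2\}$, let $T$ be the copy of $T^{\delta_j}$ translated by
$(0,10j)$. Outside the strips, put $T=\Id$.

For $p\in F$, let $\phi$ be the sum of the corresponding translates of
$\phi_p^{\delta_j}$. These are nonnegative and have disjoint supports. If $x$ lies
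in strip $j$, then $\phi$ equals the $j$-th summand at $x$ and dominates it at $z$,
so \eqref{eq:potential} follows from Lemma~\ref{lem:block}. For other $x$, the right
side of \eqref{eq:potential} is zero. Thus $F\subset E(\pi)$, and
Theorem~\ref{thm:main}(b) gives $(1,2]\subset E(\pi)$.

Now let $\phi$ be an $L_s$-potential with $s>2$. Since
$(1-\delta_j)^2+9\delta_j>(1+\delta_j)^2$, the map $T$ is the identity near the two
points
\[
a_j^\pm=\bigl(\delta_j,\ 10j\pm3\sqrt{\delta_j}\bigr)
\]
of strip $j$. So $(a_j^\pm,a_j^\pm)\in\supp\pi$. Combining \eqref{eq:jump} with
\eqref{eq:potential} gives
\[
\delta_j\eta^{s-1}|M(s)|=|\phi(a_j^+)-\phi(a_j^-)|
\leq L_s(a_j^+-a_j^-)=\frac{6^s}{s}\,\delta_j^{s/2}.
\]
As $\delta_j\to0$ and $s>2$, this forces $M(s)=0$. Hence $E(\pi)=F\cup(1,2]$.

\paragraph{Counterexample 3: convex support forces only the exponent $2$.}
Restrict the preceding map to $\Omega=\{x_1>0\}$, and modify it between the strips.
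Put
\[
o_j=(-j,\ 10j+5),\qquad R_j=\sqrt{j^2+1},\qquad C_j=B(o_j,R_j)\cap\Omega.
\]
The cap $C_j$ lies in $\{|x_2-10j-5|<1\}$, so the caps and strips are disjoint. On
$C_j$, set $T(x)=(x+o_j)/2$. This is the map of Lemma~\ref{lem:rays-example} for
$S=\{o_j\}$ and $g(\tau)=\frac\tau2\mathbf 1_{\{\tau<R_j\}}$. Its potentials are
nonnegative and vanish on $\Omega\setminus C_j$.

Adding the potentials of the strips and caps proves $F\subset E(\pi)$ as before.
Theorem~\ref{thm:main}(a) gives $2\in E(\pi)$. The points $a_j^\pm$ belong to
$\Omega$, so the preceding argument excludes all $s>2$ outside $F$.

Finally, let $\phi$ be an $L_s$-potential with $s<2$. On the band between strips $j$
and $j+1$, it equals the potential of $C_j$ plus a constant $\lambda_j$. By
\eqref{eq:jump},
\[
|\lambda_j-\lambda_{j-1}|=\delta_j\eta^{s-1}|M(s)|\qquad(j\geq2).
\]
Let $b_j=(0,10j+6)$, a corner of $C_j$, and put $y_j=(b_j+o_j)/2$. In
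\eqref{eq:potential}, let $x\to b_j$ within $C_j$ and $z\to b_{j\pm1}$ within
$\Omega$. We obtain
\[
\lambda_j-\lambda_{j\pm1}\leq L_s(y_j-b_{j\pm1})-L_s(y_j-b_j)=O(j^{s-2}),
\]
because both squared distances equal $j^2/4+O(1)$. Thus
$\delta_j|M(s)|=O(j^{s-2})$. Since $s<2$ and $\delta_j$ decays only logarithmically,
$M(s)=0$. Hence $E(\pi)=F\cup\{2\}$, which completes the proof of
Theorem~\ref{thm:sharp}. \qed

\section{Details for Proposition~\ref{prop:smooth}}\label{app:smooth}

\begin{proof}
(1) We have $2\in E(\pi)$. By Theorem~\ref{thm:main}(c)(ii), $E(\pi)$ is $\{2\}$ or
$(1,\infty)$, so it suffices to decide whether $4\in E(\pi)$. By
Lemmas~\ref{lem:basic} and~\ref{lem:descent}, this holds if and only if the $C^1$
field $|u|^2u$ is a gradient. Since $Du$ is symmetric, its Jacobian is
\[
|u|^2Du+2\,u\otimes(Du\,u).
\]
This matrix is symmetric everywhere exactly when \eqref{eq:test} holds.

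(2) Put $\phi=\Psi-|\cdot|^2/2$, so that $u=\nabla\phi$. Both forms in the statement
satisfy \eqref{eq:test} by direct differentiation. Conversely, let $\phi$ be real
analytic and satisfy \eqref{eq:test}. We may assume that $d\geq2$ and
$u(x_0)\neq0$ for some $x_0$. Near $x_0$, put $n=u/|u|$, and let $\Sigma$ be a small
connected piece of the level set of $\phi$ through $x_0$.

By \eqref{eq:test}, $\nabla|u|=Du\,n$ is parallel to $\nabla\phi$, and $Dn\,n=0$. So
$|u|=\lambda(\phi)$ near $x_0$ for a smooth function $\lambda$, and the integral
curves of $n$ are straight. Along each curve $\tau\mapsto x+\tau n(x)$ with
$x\in\Sigma$, the value of $\phi$ solves $\phi'=\lambda(\phi)$ with the same initial
value. Hence, for small $\tau$,
\[
u(x+\tau n(x))=g(\tau)n(x),
\qquad\text{where }g(\tau):=u(x_0+\tau n(x_0))\cdot n(x_0).
\]
Both sides are analytic in $\tau$, so the identity holds for all $\tau\in\R$.
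Differentiate it along a principal direction $w$ of $\Sigma$, with
$Dn\,w=\kappa w$. This gives
\[
(1+\tau\kappa)\,Du(x+\tau n(x))\,w=g(\tau)\kappa w.
\]
Thus $\kappa=0$ or $g(-1/\kappa)=0$. Since $g$ is analytic and $g(0)\neq0$, the
principal curvatures take values in a countable set. Listed in increasing order,
they are continuous on $\Sigma$, and therefore constant.

By the theorem of Levi-Civita and Segre \citep[see][Chapter~3]{cecil2015}, a
connected hypersurface of $\R^d$ with constant principal curvatures is an open
subset of a hyperplane $\{e\cdot x=c\}$ or of a set $\{|P(x-o)|=R\}$, where $P$ is an
orthogonal projection of rank at least two. Near $x_0$, the function $\phi$ depends
only on the signed distance to $\Sigma$. It is therefore annihilated there by the
infinitesimal rigid motions preserving $e\cdot x$, or $|P(x-o)|$, respectively. By
analyticity this holds on all of $\R^d$. The orbits of these motions are the level
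sets of $e\cdot x$, or of $|P(x-o)|$, so $\phi$ has the stated form.
\end{proof}

\end{document}
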